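# A short proof that lexicographic smoothness and directed subdifferentiability coincide for Lipschitz functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khan proved that a real-valued function on an open subset of $\mathbb{R}^n$, Lipschitz continuous near a point, is lexicographically smooth there exactly when it is directed subdifferentiable there. This article derives that theorem from one identity between difference quotients and one induction on the dimension, with no use of the calculus of either generalized derivative. The same identity shows that, at such a point of lexicographic smoothness, the Rubinov subdifferential lies between the lexicographic subdifferential and its convex hull. This convex hull need not be closed, and its closure is not required.

*Keywords:* nonsmooth analysis, lexicographic derivative, directed subdifferential, Rubinov subdifferential

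*MSC:* 49J52, 26B05, 90C31

## 1. Introduction

Two generalized derivatives with exact calculus rules are built by repeated directional differentiation. Nesterov's *lexicographic derivative* [1] differentiates along a list of vectors in a fixed space. The *directed subdifferential* of Baier, Farkhi, and Roshchina [2, 3], which is visualized by the *Rubinov subdifferential* [4], passes to a hyperplane after each differentiation and so loses one dimension at each step. Khan [5] showed that, among scalar-valued locally Lipschitz continuous functions, the two constructions apply to the same class. He also placed the Rubinov subdifferential between the lexicographic subdifferential and its closed convex hull.

Khan's proofs are the only earlier ones known to the present author. (Numbering and comparisons below refer to the preprint of [5]; only the abstract of the journal version was consulted.) His proof of the equivalence treats the two implications separately and has three inductions. It relies on Nesterov's chain rule and on three propositions of [3], including sum and chain rules. His proof of the inclusions adds three lemmas, two inductions, Carathéodory's theorem, and further results from [1, 6].

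The observation behind this article is that lexicographic smoothness itself satisfies the recursion that defines directed subdifferentiability. Both implications then follow at once. The lexicographic subdifferential likewise satisfies the recursion that defines the Rubinov subdifferential, with the Fréchet terms left out, and this gives the inclusions. The equivalence is proved from the definitions alone, and the inclusions need only the separation of a point from a convex set.

Several ingredients have precedents. One direction of the case $p=0$ of Lemma 3.2 is Equation (1) in Khan's proof of [5, Lemma 3.5]. What is added here is that this formula is reversible and persists under every further differentiation, which makes the calculus rules unnecessary. The linear behavior of iterated derivatives along directions already used is familiar from [1] and [6, Lemma 2.1]. Relatives of Lemma 3.4 appear in the proof of [2, Proposition 4.1] for convex functions, and in the proof of [5, Theorem 3.6], where the chain rule is used. The separation step is modeled on the textbook induction on faces that proves Minkowski's theorem on extreme points.

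Definitions are collected in Section 2, both theorems are proved in Section 3, and Section 4 concludes.

## 2. Mathematical background

Throughout, $X\subset\mathbb{R}^n$ is open, $x\in X$, and $f:X\to\mathbb{R}$. The Euclidean unit sphere of $\mathbb{R}^n$ is written $\mathcal{S}_{n-1}$, and $\mathcal{R}(M)$ is the column space of a matrix $M$. The space $\mathbb{R}^0=\{0\}$ is allowed, so that inductions may start at $n=0$.

For a real-valued function $g$ defined near $y$, write

$$D_yg:\ d\mapsto g'(y;d):=\lim_{t\to0^+}\frac{g(y+td)-g(y)}{t}.$$

The function $D_yg$ is said to *exist* if this limit exists in $\mathbb{R}$ for every $d$. It is then positively homogeneous. If $g$ is Lipschitz continuous near $y$, then $D_yg$ is globally Lipschitz continuous with the same constant, as one sees by passing to the limit in the difference quotients.

When $D_xf$ exists, the *Fréchet subdifferential* and *superdifferential* are taken, as in [5], to be

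$$\partial_{\mathrm F}f(x):=\{a:\langle a,d\rangle\le f'(x;d)\ \ \forall d\},\qquad \partial^+_{\mathrm F}f(x):=\{a:\langle a,d\rangle\ge f'(x;d)\ \ \forall d\}.$$

### 2.1. Lexicographic smoothness

**Definition 1** (from [1]). For $p\ge0$ and $M=[m_1\ \cdots\ m_p]\in\mathbb{R}^{n\times p}$, put

$$f^{(p)}_{x,M}:=D_{m_p}\cdots D_{m_1}D_xf,$$

provided that each successive derivative exists. The function $f$ is *lexicographically (L-)smooth* at $x$ if it is Lipschitz continuous near $x$ and $f^{(p)}_{x,M}$ exists for all $p$ and $M$. For such $f$, the function $f^{(p)}_{x,M}$ is linear whenever $\mathcal{R}(M)=\mathbb{R}^n$. The gradients of these linear functions form the *L-subdifferential* $\partial_{\mathrm L}f(x)$.

The set $\partial_{\mathrm L}f(x)$ is nonempty, since $M$ may be the identity matrix. On $\mathbb{R}^0$, every function is L-smooth and has L-subdifferential $\{0\}$.

### 2.2. Directed subdifferentiability

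For $n\ge1$ and each $\ell\in\mathcal{S}_{n-1}$, fix $\Pi_\ell\in\mathbb{R}^{(n-1)\times n}$ whose rows are an orthonormal basis of $\ell^\perp$. Then $\Pi_\ell$ maps $\mathbb{R}^n$ onto $\mathbb{R}^{n-1}$ with kernel $\mathbb{R}\ell$, and

$$d=\langle\ell,d\rangle\,\ell+\Pi_\ell^{\mathrm T}\Pi_\ell\,d\qquad\text{for all } d\in\mathbb{R}^n. \tag{1}$$

When $D_xf$ exists, define for $z\in\mathbb{R}^{n-1}$

$$f_\ell(z):=f'(x;\ell+\Pi_\ell^{\mathrm T}z),\qquad Q_\ell(z):=f'(x;\ell)\,\ell+\Pi_\ell^{\mathrm T}z.$$

If $f$ is Lipschitz continuous near $x$, then $f_\ell$ is Lipschitz continuous with the same constant. The affine map $Q_\ell$ is the re-projection used to visualize directed sets [7].

**Definition 2** (adapted from [2, 4, 5]). Let $f$ be Lipschitz continuous near $x$. If $n=0$, then $f$ is *directed subdifferentiable* at $x$, with *Rubinov subdifferential* $\partial_{\mathrm R}f(x):=\{0\}$. If $n\ge1$, then $f$ is directed subdifferentiable at $x$ when $D_xf$ exists and every $f_\ell$ is directed subdifferentiable at $0$. In that case,

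$$\partial_{\mathrm R}f(x):=\partial_{\mathrm F}f(x)\ \cup\ \partial^+_{\mathrm F}f(x)\ \cup\bigcup_{\ell\in\mathcal{S}_{n-1}}Q_\ell\big(\partial_{\mathrm R}f_\ell(0)\big). \tag{2}$$

This agrees with [5, Definitions 2 and 3], where the recursion starts at $n=1$. Indeed, for $n=1$ the condition above is just directional differentiability. The last union in (2) then consists of $f'(x;1)$ and $-f'(x;-1)$, which are the endpoints of the interval $\partial_{\mathrm F}f(x)\cup\partial_{\mathrm F}^+f(x)$ and so add nothing. The continuity and uniform bounds required in [2, Definition 5.1] hold automatically, because one Lipschitz constant serves at every level of the recursion.

## 3. Main results

The equivalence of the two function classes is established first. The identity used for it is then applied to compare the two subdifferentials.

### 3.1. Relating lexicographic smoothness and directed subdifferentiability

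The first result is [5, Theorem 3.1]. Its proof follows a single lemma.

**Theorem 3.1.** *Let $X\subset\mathbb{R}^n$ be open, $x\in X$, and $f:X\to\mathbb{R}$. The following are equivalent:*

1. *$f$ is L-smooth at $x$;*
2. *$f$ is Lipschitz continuous near $x$ and directed subdifferentiable at $x$.*

**Lemma 3.2.** *Suppose that $D_xf$ exists, and let $\ell\in\mathcal{S}_{n-1}$, $p\ge0$, and $N\in\mathbb{R}^{n\times p}$. Then*

$$f^{(p+1)}_{x,[\ell\ N]}=f'(x;\ell)\,\langle\ell,\cdot\rangle+(f_\ell)^{(p)}_{0,\Pi_\ell N}\circ\Pi_\ell, \tag{3}$$

*where each of the two iterated derivatives exists if and only if the other does.*

*Proof.* Write $\phi:=D_xf$, $\Pi:=\Pi_\ell$, and $\lambda:=\phi(\ell)\langle\ell,\cdot\rangle$. Given $d\in\mathbb{R}^n$ and small $t>0$, put $s:=t/(1+t\langle\ell,d\rangle)$. By (1),

$$\ell+td=(1+t\langle\ell,d\rangle)\,(\ell+s\,\Pi^{\mathrm T}\Pi d).$$

Since $\phi$ is positively homogeneous and $f_\ell(0)=\phi(\ell)$, it follows that

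$$\frac{\phi(\ell+td)-\phi(\ell)}{t}=\lambda(d)+\frac{f_\ell(s\,\Pi d)-f_\ell(0)}{s}.$$

The substitution $t\mapsto s$ is an increasing bijection between right neighborhoods of $0$, and $\Pi$ is onto. Hence $D_\ell\phi=\lambda+(D_0f_\ell)\circ\Pi$, with either side existing exactly when the other does. This is the case $p=0$.

Next, let $g:\mathbb{R}^{n-1}\to\mathbb{R}$ be any function and let $m\in\mathbb{R}^n$. The difference quotient of $\lambda+g\circ\Pi$ at $m$ in the direction $d$ equals $\lambda(d)$ plus that of $g$ at $\Pi m$ in the direction $\Pi d$. Therefore

$$D_m(\lambda+g\circ\Pi)=\lambda+(D_{\Pi m}\,g)\circ\Pi,$$

again with either side existing exactly when the other does. Applying this to the columns of $N$ in turn gives (3). ∎

*Proof of Theorem 3.1.* Use induction on $n$; both statements are true when $n=0$. Let $n\ge1$. Both statements require that $f$ be Lipschitz continuous near $x$ and that $\phi:=D_xf$ exist, so assume this. Every $f_\ell$ is then Lipschitz continuous.

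Positive homogeneity gives $D_0\phi=\phi$ and $D_{\beta\ell}\phi=D_\ell\phi$ for $\beta>0$. Thus, leading zero columns of $M$ may be deleted, and its first nonzero column normalized, without affecting the existence or the value of $f^{(p)}_{x,M}$. In Definition 1 it therefore suffices to consider

$$M=[\ell\ N],\qquad\ell\in\mathcal{S}_{n-1}. \tag{4}$$

As $N$ ranges over all matrices with $n$ rows, $\Pi_\ell N$ ranges over all matrices with $n-1$ rows. Lemma 3.2 now shows that

$$f\text{ is L-smooth at }x\iff\text{every }f_\ell\text{ is L-smooth at }0. \tag{5}$$

By the inductive hypothesis, the right side says that every $f_\ell$ is directed subdifferentiable at $0$. This is the definition of directed subdifferentiability of $f$ at $x$. ∎

### 3.2. Relating the lexicographic and Rubinov subdifferentials

The second result is [5, Theorem 3.6], in the form stated in the preprint. The abstract of the journal version has the closed convex hull on the right side.

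**Theorem 3.3.** *Let $X\subset\mathbb{R}^n$ be open, and let $f:X\to\mathbb{R}$ be L-smooth at $x\in X$. Then*

$$\partial_{\mathrm L}f(x)\subset\partial_{\mathrm R}f(x)\subset\operatorname{conv}\partial_{\mathrm L}f(x).$$

*In particular, the two subdifferentials have the same convex hull.*

The preprint proves the second inclusion by strict separation, treating $\operatorname{conv}\partial_{\mathrm L}f(x)$ as closed. The following example shows that this set need not be closed, so the proof below uses weak separation instead.

**Example.** Let $u(t):=t^2(1-t)^2\sin(1/t)$ for $0<t<1$, and $u(t):=0$ for all other $t$. Then $u$ is differentiable on $\mathbb{R}$, with $u'=0$ outside $(0,1)$. On $(0,1)$,

$$u'(t)=2t(1-t)(1-2t)\sin(1/t)-(1-t)^2\cos(1/t),$$

so $|u'(t)|\le1-t^2<1$. Moreover, $u'(t)\to1$ along $t=1/((2k+1)\pi)$ as $k\to\infty$.

Define $f(y_1,y_2):=y_1\,u(y_2/y_1)$ for $y_1>0$, and $f:=0$ elsewhere. This function is continuous and positively homogeneous. Away from the origin it is differentiable with bounded gradient, so it is Lipschitz continuous. Since $D_0f=f$ and each $D_\ell f$ is linear, $f$ is L-smooth at $0$, with $\partial_{\mathrm L}f(0)=\{\nabla f(\ell):\ell\in\mathcal{S}_1\}$. The second coordinates of these gradients are the values of $u'$. On the bounded set $\operatorname{conv}\partial_{\mathrm L}f(0)$, the second coordinate therefore has the unattained supremum $1$, and this set is not closed.

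The proof of Theorem 3.3 rests on the following counterpart of (2).

**Lemma 3.4.** *If $n\ge1$ and $f$ is L-smooth at $x$, then*

$$\partial_{\mathrm L}f(x)=\bigcup_{\ell\in\mathcal{S}_{n-1}}Q_\ell\big(\partial_{\mathrm L}f_\ell(0)\big).$$

*Proof.* Each $f_\ell$ is L-smooth at $0$ by (5). The reduction to the form (4) preserves column spaces. Since $\Pi_\ell$ is onto with kernel $\mathbb{R}\ell$, one has $\mathcal{R}([\ell\ N])=\mathbb{R}^n$ exactly when $\mathcal{R}(\Pi_\ell N)=\mathbb{R}^{n-1}$. Taking gradients in (3) for all such $\ell$ and $N$ gives the claim. ∎

The same argument, by induction on $n$, also proves the linearity asserted in Definition 1.

*Proof of Theorem 3.3.* The Rubinov subdifferential is defined by Theorem 3.1. Use induction on $n$; all three sets equal $\{0\}$ when $n=0$. For $n\ge1$, put

$$B:=\bigcup_{\ell\in\mathcal{S}_{n-1}}Q_\ell\big(\partial_{\mathrm R}f_\ell(0)\big),\qquad C:=\operatorname{conv}\partial_{\mathrm L}f(x).$$

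The inductive hypothesis applies to every $f_\ell$ by (5). Since each $Q_\ell$ is affine, Lemma 3.4 yields

$$\partial_{\mathrm L}f(x)\subset B\subset C.$$

In view of (2), it remains to show that $C$ contains $\partial_{\mathrm F}f(x)$ and $\partial^+_{\mathrm F}f(x)$.

Suppose that $a\in\partial_{\mathrm F}f(x)\setminus C$. A point outside a nonempty convex subset of $\mathbb{R}^n$, closed or not, can be weakly separated from it [8, Theorem 11.3]. That is, some $\ell\in\mathcal{S}_{n-1}$ satisfies $\langle c,\ell\rangle\le\langle a,\ell\rangle$ for all $c\in C$. Choosing $c$ in the nonempty set $Q_\ell(\partial_{\mathrm L}f_\ell(0))\subset C$ gives

$$f'(x;\ell)=\langle c,\ell\rangle\le\langle a,\ell\rangle\le f'(x;\ell).$$

Thus $\langle a,\ell\rangle=f'(x;\ell)$, and so $a=Q_\ell(\Pi_\ell a)$ by (1). Moreover, for every $z\in\mathbb{R}^{n-1}$,

$$f_\ell(z)-f_\ell(0)\ \ge\ \langle a,\ell+\Pi_\ell^{\mathrm T}z\rangle-\langle a,\ell\rangle=\langle\Pi_\ell a,z\rangle.$$

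Hence $\Pi_\ell a\in\partial_{\mathrm F}f_\ell(0)\subset\partial_{\mathrm R}f_\ell(0)$. It follows that $a\in B\subset C$, a contradiction.

For $a\in\partial^+_{\mathrm F}f(x)\setminus C$, take the separating vector with the opposite sign. The same argument, with every inequality reversed, gives $\Pi_\ell a\in\partial^+_{\mathrm F}f_\ell(0)\subset\partial_{\mathrm R}f_\ell(0)$ and the same contradiction. ∎

## 4. Conclusion

Identity (3) shows that, up to a linear term, lexicographic differentiation with first direction $\ell$ is lexicographic differentiation of $f_\ell$ in one dimension fewer. For scalar-valued functions that are Lipschitz continuous near the point considered, Nesterov's construction therefore follows the recursion of Baier, Farkhi, and Roshchina. This accounts for the equivalence in Theorem 3.1. It also locates the difference between the two sets in Theorem 3.3: the Rubinov subdifferential adjoins the Fréchet subdifferential and superdifferential at each level of the recursion, and these additions never leave the convex hull.
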